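# How Many Tips Are Enough? Uniformly Near-Optimal Search with Many Cells and Unreliable Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A searcher collects unreliable tips about a target hidden in one of $n$ cells and must decide when to engage a cell before the target attacks. Atkinson, Kress and Lange solved this problem for $n=2$ and, for a uniform prior and fixed reliability, for $n=\infty$. They also showed that threshold policies can be suboptimal in between. We prove that, for a uniform prior and every $n$, some threshold on the largest location probability achieves the optimal cost up to a factor $1+K/\sqrt{\log n}$. The constant $K$ does not depend on the reliability, the attack rate or the costs. For the same prior we give an explicit policy and an explicit cost formula, each with additive error $O(1/\sqrt{\log n})$ uniformly in the parameters. The known solution for $n=\infty$ is the first member of a hierarchy of $k$-tip rules, and we determine its worst-case additive loss for finite $n$ up to a constant factor.

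Keywords: whereabouts search, optimal stopping, multinomial selection, threshold policy

## 1 Introduction

During the 2002 sniper attacks around Washington, DC, the police tip line received tens of thousands of calls. In an investigation of this kind the possible leads are many, and almost every tip is wrong. Two tips that agree may be a coincidence. Yet each day spent waiting for a third or a fourth gives the attacker another opportunity. The investigators need to know how much agreement justifies action.

Atkinson, Kress and Lange (2016), henceforth AKL, model this dilemma as a stopping version of the *whereabouts search* problem (Kadane, 1971). With two cells, they show that the searcher should engage once the larger location probability reaches a threshold. With infinitely many equally likely cells and a fixed reliability, he should take the best of three options: engage blindly, act on the first tip, or wait until some cell is named twice. For $2<n<\infty$ they provide look-ahead bounds and numerically tested heuristics, together with examples in which no threshold policy is optimal.

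We treat finite $n$ with a uniform prior. Our guarantees hold simultaneously for all values of the other parameters, so they cover the case in which tips become less reliable as the number of cells grows. There are two main results. (a) Theorem 1 extends the three-option solution to a hierarchy of rules that act on the $k$th or the $(k+1)$st tip to a cell, with an explicit cost and explicit error bounds for every $n$. (b) Theorem 2 shows that the best threshold policy is optimal up to a factor $1+O(1/\sqrt{\log n})$, with an absolute constant. We do not determine the exact optimal policy for finite $n$.

Section 2 states the problem and reviews related work, and Section 3 sets up the notation. Sections 4 and 5 treat strong and weak tips, and Section 6 combines them. Section 7 draws consequences for the three-option policy. Section 8 considers other priors. The proofs are collected in the Appendix.

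## 2 The Problem

A static target occupies one of $n\ge2$ cells. Tips arrive in a Poisson stream of rate $\lambda$. Given the target's location, they are independent. Each names the correct cell with probability $q\in(1/n,1)$ and otherwise names a uniformly chosen wrong cell. The target attacks after an independent exponential time of rate $\rho\lambda$, where $\rho>0$.

The searcher may engage one cell, which ends the search. A wrong engagement costs $1$, and an attack before any engagement costs $\alpha>0$. The prior is uniform everywhere except in Section 8.

The result we extend is Proposition 2 of AKL. It states that for $n=\infty$ the optimal cost is $\min\{1,c_2,c_3\}$, where

$$c_2=\frac{\rho\alpha+1-q}{1+\rho},\qquad c_3=\alpha\left(1-\Big(\frac{q}{\rho+q}\Big)^2\right)$$

are the costs of acting on the first tip and of waiting for a repeated tip.

The problem is a sequential test of $n$ hypotheses under a random deadline. A threshold on the largest posterior is the test of Baum and Veeravalli (1994). Such tests are asymptotically optimal as the error probabilities vanish (Dragalin et al., 1999), and Lorden (1977) obtains very fine error terms for a related test. These results fix the number of hypotheses and the law of the observations. Huang et al. (2026) study Bayesian stopping for the related problem of identifying a most frequent answer.

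Naghshvar and Javidi (2013), building on Burnashev (1976), allow the number of hypotheses to grow under a linear sampling cost. Their bounds involve the largest log-likelihood ratio of a single observation. In our model this quantity can be comparable to $\log n$, so that one tip carries a fixed fraction of all the information required. Section 4 addresses that regime.

Selecting the first cell to be named $k$ times is the inverse sampling procedure of Cacoullos and Sobel (1966). Our rule chooses adaptively between two consecutive values of $k$. Finally, simulation schemes for general stopping problems (Chen and Goldberg, 2018) approximate the value of any given instance, but they do not describe the form of a good policy.

## 3 Mathematical Preliminaries

Throughout, logarithms are natural and the constants implied by $O(\cdot)$ are absolute. Define

$$\gamma=\frac{q(n-1)}{1-q}>1,\qquad \sigma=\frac{\rho}{q},\qquad b=\frac1{1+\sigma}.$$

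### 3.1 Tip Counts and Location Probabilities

We measure time in units of $1/(\lambda q)$. Let $N_i(t)$ count the tips to cell $i$ by time $t$. Under the law $\mathbf P_i$, for which the target is in cell $i$, the counts are independent Poisson processes. The rate is $1$ for cell $i$ and $1/\gamma$ for every other cell. The attack rate is $\sigma$, so $b$ is the probability that the next correct tip precedes the attack.

Let $\mathbf P$ be the mixture of the $\mathbf P_i$ under the prior $p(0)$. Let $\mathbf P_0$ be the auxiliary law under which all $n$ rates equal $1/\gamma$. The likelihood ratio of $\mathbf P_i$ to $\mathbf P_0$ and the location probabilities are

$$L_i(t)=\gamma^{N_i(t)}e^{-(1-1/\gamma)t},\qquad p_i(t)=\frac{p_i(0)L_i(t)}{\sum_jp_j(0)L_j(t)}.$$

Suppose $\tau$ is a stopping time, and $Y\ge0$ is determined by the history up to $\tau$ and vanishes when $\tau=\infty$. Then

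$$\mathbf E[p_i(\tau)Y]=p_i(0)\,\mathbf E_i[Y]=p_i(0)\,\mathbf E_0[L_i(\tau)Y].\tag{1}$$

### 3.2 Expected Cost

Let $U_t=1-\max_ip_i(t)$. Engaging a most likely cell at time $\tau$ has expected cost

$$J(\tau)=\mathbf E\big[\alpha(1-e^{-\sigma\tau})+e^{-\sigma\tau}U_\tau\big].$$

Terms with the factor $e^{-\sigma\tau}$ are zero when $\tau=\infty$. Write $C(p)$ for the optimal cost in state $p$, and $C$ for its value in the uniform state. Then $0<C\le1-1/n$.

As in any bounded discounted stopping problem, the first time $\tau^*$ at which $U_t=C(p(t))$ is optimal. Proposition EC.1 of AKL states that $C(p)$ is concave and is largest in the uniform state. Hence

$$U_{\tau^*}\le C\quad\text{whenever }\tau^*<\infty.\tag{2}$$

For $u\in(0,1)$, the *threshold policy* engages at $T_u=\inf\{t:U_t\le u\}$. We write $J_u=J(T_u)$ and $C^{\rm thr}=\inf_uJ_u$. Blind engagement is the threshold policy with $u=1-1/n$.

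## 4 The Case of Strong Tips

When $\gamma$ is large, one more tip can turn a plausible cell into an almost certain one. Fix an integer $k\ge1$ and let

$$d_j=\alpha\,(1-b^{\,k+1-j}),\qquad 0\le j\le k+1.$$

If the correct cell has $j$ tips, then $d_j$ is the expected damage from waiting until it has $k+1$.

**The $k$-tip rule.** Wait until some cell has $k$ tips. At that moment, engage it if $U\le\sum_ip_i\,d_{N_i}$. Otherwise engage the first cell to receive $k+1$ tips.

To describe its cost, let $\Pi(t)=e^{-t/\gamma}\sum_{j<k}(t/\gamma)^j/j!$ and

$$\Phi_k=d_0-\int_0^\infty \frac{t^{k-1}e^{-(1+\sigma)t}}{(k-1)!}\,\Pi(t)^{n-1}\left[d_k-\frac{(n-1)e^{-t/\gamma}}{\gamma^k\,\Pi(t)}\sum_{j<k}(1-d_j)\frac{t^j}{j!}\right]^+dt.\tag{3}$$

Set $F_k=\min\{1-1/n,\Phi_k\}$. The error terms are

$$\eta_k=\frac{4^k(n-1)}{\gamma^{k+1}},\qquad \xi_1=0,\qquad \xi_k=\sqrt{\frac{\gamma^{k-1}}{n}}\quad(k\ge2).$$

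**Theorem 1.** *Assume a uniform prior. Let $\hat J_k$ be the cost of engaging blindly if $\Phi_k\ge1-1/n$ and following the $k$-tip rule otherwise. For every $k\ge1$ and all $n,q,\alpha,\rho$,*

$$F_k-2\eta_k-\xi_k\;\le\;C\;\le\;\hat J_k\;\le\;F_k+\eta_k.$$

The proof is in Appendix A. Neither error term involves $\alpha$ or $\rho$. A small $\eta_k$ means that $k+1$ tips are conclusive, and a small $\xi_k$ means that $k-1$ tips are too few. Between these levels there is only one decision to make, because further tips to other cells can only erode the advantage of engaging the leader.

## 5 The Case of Weak Tips

When many tips are needed, the factor $4^k$ makes Theorem 1 uninformative, and a different formula applies. Let

$$\psi(x)=\gamma^x-1-x(1-1/\gamma).$$

This function is convex, with $\psi(0)=0$ and $\psi'(0)=\log\gamma-1+1/\gamma>0$. Let $\kappa>0$ be the unique positive solution of $\psi(\kappa)=\sigma$, and put

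$$G=\alpha\,(1-n^{-\kappa}).$$

**Proposition 1.** *For a uniform prior, all $n,q,\alpha,\rho$, and every $u\in(0,1)$,*

$$\Big(1-\frac3{\log n}\Big)\min\{1,G\}\;\le\;C\;\le\;J_u\;\le\;u+G\Big(1+\frac{\log(\gamma/u)}{\log n}\Big).$$

The proof is in Appendix B. When $\log\gamma$ is small compared with $\log n$, we may read $n^{-\kappa}$ as the chance of identifying the target before the attack.

## 6 Policy for All Parameter Values

Together, the two cases cover the whole parameter space. The following prescription uses only the model inputs.

1. If $\log\gamma\ge3\sqrt{\log n}$, let $k=\max\{1,\lfloor\log n/\log\gamma+1/2\rfloor\}$. Use the policy of Theorem 1 and set $F=F_k$.
2. Otherwise set $F=\min\{1,G\}$. Engage blindly if $G\ge1$, and use the threshold policy with $u=1/\log n$ if $G<1$.

**Corollary 1.** *For a uniform prior, $n\ge3$, and all $q,\alpha,\rho$, both $F$ and the cost of this policy equal $C+O(1/\sqrt{\log n})$.*

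Appendix D contains the proof. An additive bound says little when $C$ is small. The next result controls the relative loss, which is the measure AKL use in their numerical study, and it needs only threshold policies. Let

$$\Lambda=\log(n/C)\ge\log n.$$

**Theorem 2.** *There is an absolute constant $K$ such that, for a uniform prior and all $n\ge2$, $q\in(1/n,1)$, $\alpha>0$ and $\rho>0$,*

$$\frac{C^{\rm thr}}{C}-1\;\le\;\frac K{\sqrt\Lambda}\;\le\;\frac K{\sqrt{\log n}}.$$

*More precisely, the left side is*

*(a) $O\big((\log\gamma+\log\Lambda)/\Lambda\big)$ in all cases, and*

*(b) $O(\gamma^{-1/10})$ when $\log\gamma\ge3\sqrt\Lambda$.*

We prove this in Appendix C. From a uniform start, threshold policies can therefore lose a fixed percentage only if $n$ is bounded and $C$ is bounded away from zero. The threshold constructed in the proof depends on $C$. Theorem 2 thus justifies a search over the single parameter $u$, whereas Corollary 1 names a policy outright.

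## 7 Analysis

The two corollaries in this section are proved in Appendix D.

### 7.1 Accuracy of the Three Options

AKL propose a heuristic for finite $n$: use the cheapest of the three options, or wait forever if that is cheaper still. Let $H$ be its cost, and let

$$\nu=\frac{n-1}{\gamma^2}=\frac{(1-q)^2}{q^2(n-1)}.$$

**Corollary 2.** *For a uniform prior and all $n,q,\alpha,\rho$, we have $|C-\min\{1-1/n,c_2,c_3\}|\le8\nu$. Moreover, for all $n$ and $q$,*

$$\frac{\nu}{1+\nu}\;\le\;\sup_{\alpha,\rho}\,(H-C)\;\le\;\min\{1,12\nu\}.$$

Letting $n\to\infty$ with $q$ fixed recovers the optimal cost in Proposition 2 of AKL, now with error $O(1/n)$. For example, with $n=101$ and $q=0.9$ the heuristic loses less than $0.0015$, whatever $\alpha$ and $\rho$ are. As $n\to\infty$ with $q$ varying, its worst-case loss vanishes if and only if $q\sqrt n\to\infty$.

### 7.2 Impact of Declining Reliability

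Beyond that range, the higher members of the hierarchy take over.

**Corollary 3.** *Assume a uniform prior, and fix $k$, $\alpha$ and $\sigma=\rho/q$. Let $n\to\infty$ with $\gamma^{k-1}/n\to0$ and $\gamma^k/n\to c\in(0,\infty]$. Then*

$$C\to\min\left\{1,\;d_0-\int_0^\infty\frac{t^{k-1}e^{-(1+\sigma)t-t^k/(c\,k!)}}{(k-1)!}\Big[d_k-\frac1c\sum_{j<k}(1-d_j)\frac{t^j}{j!}\Big]^+dt\right\}.$$

*For $c=\infty$ the limit is $\min\{1,\alpha(1-b^k)\}$.*

If $q=n^{-z}$ with $0<z<1$, the corollary applies with $k=\lceil1/(1-z)\rceil$. The number of agreeing tips required therefore rises by one at each of $z=1/2,\,2/3,\,3/4,\ldots$

At these transitions the timing of the tips can matter. Take $q=n^{-1/2}$ and $\alpha=\sigma=1$, so that $k=2$, $c=1$, and the expression in brackets is $3/8-t/4$. In the limit, the rule acts on a repeated tip that arrives before time $3/2$. If the first repeat comes later, it waits for a cell with three tips.

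## 8 Extensions

The method of Section 5 also applies to other priors when an attack costs no more than a wrong engagement. Write $\|p\|=(\sum_ip_i^{1+\kappa})^{1/(1+\kappa)}$, and let $J_u(p)$ be the cost of the threshold policy started in state $p$.

**Proposition 2.** *If $\alpha\le1$, then for every prior $p$ with positive entries and every $u\in(0,1)$,*

$$\alpha(1-\|p\|)\le C(p)\le J_u(p)\le\alpha(1-\|p\|)+u+\alpha\kappa\big(1+\log(\gamma/u)\big).$$

The proof is in Appendix B. For given $\gamma$ and $\sigma$, the gap between the bounds depends on neither $n$ nor $p$.

## 9 Summary and Conclusions

The exact engage region has dimension $n-1$. Nevertheless, from a uniform prior, a single threshold becomes optimal in relative terms as $n$ grows, uniformly over the other parameters. With strong tips, a near-optimal searcher who waits acts at one of two consecutive tip counts. With weak tips, the optimal cost is close to $\min\{1,\alpha(1-n^{-\kappa})\}$.

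We have not optimized $K$, and we do not claim that the rate $1/\sqrt{\log n}$ is sharp. Determining the true rate, and finding an analogue of Theorem 1 for unequal priors, remain open.

# Appendix

For the optimal policy from the uniform prior, denote the probabilities of success, wrong engagement and attack by

$$s=\mathbf E[e^{-\sigma\tau^*}(1-U_{\tau^*})],\qquad f=\mathbf E[e^{-\sigma\tau^*}U_{\tau^*}],\qquad a=1-s-f.$$

Thus $C=f+\alpha a$.

## A Theorem 1: The $k$-Tip Rule

Let $\zeta_j$ be the first time that some cell has $j$ tips. For $t\le\zeta_{k+1}$ put $D_t=\sum_ip_i(t)d_{N_i(t)}$, and let

$$A=D_{\zeta_k}-U_{\zeta_k},\qquad g(j)=\gamma^j(1-d_j).$$

The sequence $d_j$ is decreasing. Since $1-b^{m+1}\le2(1-b^m)$ for $m\ge1$, we also have $d_j\le2d_{j+1}$ for $j<k$.

### A.1 Upper Bound

**Lemma 1.** *We have $\mathbf E[U_{\zeta_{k+1}}]\le\eta_k$, and every stopping time $\tau\le\zeta_{k+1}$ satisfies*

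$$\mathbf E\big[\alpha(1-e^{-\sigma\tau})+e^{-\sigma\tau}D_\tau\big]=d_0.\tag{4}$$

*Proof.* The quantity $\mathbf E[U_{\zeta_{k+1}}]$ is the probability that a wrong cell is the first to collect $k+1$ tips. To do so, a given wrong cell must receive at least $k+1$ of the first $2k+1$ tips that name either it or the correct cell. This has probability at most $\binom{2k+1}{k+1}\gamma^{-k-1}\le4^k\gamma^{-k-1}$. Summing over the wrong cells gives the first claim.

Under $\mathbf P_i$, the process $e^{-\sigma t}b^{-N_i(t)}$ is a martingale, and it is bounded up to $\zeta_{k+1}$. Moreover,

$$\alpha(1-e^{-\sigma t})+e^{-\sigma t}d_{N_i(t)}=\alpha-\alpha b^{k+1}e^{-\sigma t}b^{-N_i(t)}.$$

Optional stopping and (1) give (4). ∎

For an event $B$ determined by time $\zeta_k$, let $\tau_B$ equal $\zeta_k$ on $B$ and $\zeta_{k+1}$ otherwise. By Lemma 1 and $D\ge0$,

$$J(\tau_B)\le d_0-\mathbf E[e^{-\sigma\zeta_k}A;\,B]+\eta_k.\tag{5}$$

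### A.2 Lower Bound

Before $\zeta_k$, we have $U_t\ge(n-1)/(\gamma^{k-1}+n-1)$. By (2), the condition

$$C<\frac{n-1}{\gamma^{k-1}+n-1}\tag{6}$$

therefore implies $\tau^*\ge\zeta_k$. The next argument is in the spirit of the monotone case of optimal stopping (Chow et al., 1971).

**Lemma 2.** *If (6) holds, then $d_1\le C$, $d_0\le2C$, the function $g$ is nondecreasing on $\{0,\ldots,k\}$, and*

$$C\ge d_0-\mathbf E[e^{-\sigma\zeta_k}A^+;\,U_{\zeta_k}\le C]-2\eta_k.\tag{7}$$

*Proof.* The cell engaged at $\tau^*$ has at least $k$ tips. Stopping the nonnegative martingales $e^{-\sigma t}b^{-N_i(t)}$ and applying (1), we obtain

$$1\ge\mathbf E\Big[e^{-\sigma\tau^*}\sum_ip_i(\tau^*)b^{-N_i(\tau^*)}\Big]\ge sb^{-k}+f.$$

Hence $a\ge(1-f)(1-b^k)$, and $C\ge f+(1-f)d_1\ge\min\{1,d_1\}$. Since $C<1$, we conclude that $d_1\le C$ and $d_0\le2C$. For $j\ge1$ the numbers $1-d_j$ are positive and increasing. Also $g(0)\le1-d_1\le g(1)$. So $g$ is nondecreasing.

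Let $\tau=\min\{\tau^*,\zeta_{k+1}\}$. Discarding all costs incurred from $\zeta_{k+1}$ onward and using (4) gives

$$\begin{aligned}C&\ge\mathbf E\big[\alpha(1-e^{-\sigma\tau})+e^{-\sigma\tau}U_\tau\mathbf 1\{\tau^*<\zeta_{k+1}\}\big]\\&\ge d_0-\mathbf E\big[e^{-\sigma\tau^*}(D_{\tau^*}-U_{\tau^*});\,\tau^*<\zeta_{k+1}\big]-\mathbf E[D_{\zeta_{k+1}}].\end{aligned}$$

Because $d_{k+1}=0$, we have $D_{\zeta_{k+1}}\le d_0U_{\zeta_{k+1}}$. The last expectation is thus at most $2\eta_k$.

For $\zeta_k\le t<\zeta_{k+1}$, write $W_t=\sum_i\gamma^{N_i(t)}$. Then

$$U_t=1-\frac{\gamma^k}{W_t},\qquad D_t-U_t=\frac{\gamma^k-\sum_ig(N_i(t))}{W_t}.$$

On this interval, $U_t$ is nondecreasing and $(D_t-U_t)^+$ is nonincreasing. So on $\{\tau^*<\zeta_{k+1}\}$ we have both $U_{\zeta_k}\le U_{\tau^*}\le C$ and $e^{-\sigma\tau^*}(D_{\tau^*}-U_{\tau^*})\le e^{-\sigma\zeta_k}A^+$. This proves (7). ∎

### A.3 Evaluation of the Bounds

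At time $\zeta_k$, let $R$ and $S$ be the sums of $\gamma^{N_i}$ and $g(N_i)$, respectively, over the $n-1$ cells other than the leader. With $h=\gamma^kd_k$,

$$U_{\zeta_k}=\frac R{\gamma^k+R},\qquad A=\frac{h-S}{\gamma^k+R}.$$

Let $w(t)=e^{-(\sigma+1-1/\gamma)t}/n$. Summing (1) over $i$ shows that, for $Y\ge0$ determined by time $\zeta_k$,

$$\mathbf E\Big[e^{-\sigma\zeta_k}\frac Y{\gamma^k+R}\Big]=\mathbf E_0[w(\zeta_k)Y].\tag{8}$$

Under $\mathbf P_0$, the time $\zeta_k$ is the minimum of $n$ independent gamma variables. Its density is

$$n\gamma^{-k}\frac{t^{k-1}e^{-t/\gamma}}{(k-1)!}\Pi(t)^{n-1}.$$

Given $\zeta_k=t$ and the identity of the leader, the other counts are independent copies of $X_t$, a Poisson variable of mean $t/\gamma$ conditioned to be less than $k$. The conditional means of $R$ and $S$ are therefore $\bar R(t)=(n-1)E\gamma^{X_t}$ and $\bar S(t)=(n-1)Eg(X_t)$. When we omit the argument, it is $\zeta_k$. Substituting the density shows that (3) reads

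$$\Phi_k=d_0-\mathbf E_0[w(\zeta_k)(h-\bar S)^+].\tag{9}$$

Suppose (6) holds. Then $0\le d_j\le2$, so $|g(j)|\le\gamma^j$. Both conditional variances are at most

$$nE\gamma^{2X_t}\le n\gamma^{k-1}E\gamma^{X_t}\le n\gamma^{k-1}e^{(1-1/\gamma)t}.$$

The last step uses the fact that conditioning on a lower tail reduces the mean of an increasing function. For $k=1$ both variances are zero. The Cauchy–Schwarz inequality, applied given $\zeta_k$, now yields

$$\mathbf E_0[w(\zeta_k)|R-\bar R|]\le\xi_k,\qquad\mathbf E_0[w(\zeta_k)|S-\bar S|]\le\xi_k.\tag{10}$$

*Proof of Theorem 1.* The $k$-tip rule is $\tau_B$ with $B=\{A\ge0\}$. By (8), Jensen's inequality and (9),

$$\mathbf E[e^{-\sigma\zeta_k}A^+]=\mathbf E_0[w(\zeta_k)(h-S)^+]\ge d_0-\Phi_k.$$

By (5) the rule costs at most $\Phi_k+\eta_k$, so $\hat J_k\le F_k+\eta_k$.

If (6) holds, then (7)–(10) give $C\ge\Phi_k-\xi_k-2\eta_k$. If (6) fails and $k=1$, then $C=1-1/n\ge F_1$. If it fails and $k\ge2$, then $C\ge1-\min\{1,\xi_k^2\}\ge F_k-\xi_k$. ∎

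## B Propositions 1 and 2: Bounds for Weak Tips

By the definition of $\kappa$, the process $e^{-\sigma t}L_i(t)^\kappa$ is a martingale under $\mathbf P_i$. Equivalently, $e^{-\sigma t}L_i(t)^{1+\kappa}$ is a martingale under $\mathbf P_0$.

Lemma 3 is a discounted version of the hitting-time arguments of Burnashev (1976) and Polyanskiy et al. (2011). Lemma 4 borrows from Arimoto (1973) the device of replacing a maximum by a norm.

**Lemma 3.** *Start from any state $p$ with positive entries. If $1-\max_ip_i>u$, then*

$$1-\mathbf E[e^{-\sigma T_u}]\le\sum_ip_i\Big[1-\Big(\frac{up_i}{\gamma(1-p_i)}\Big)^\kappa\Big]\le\kappa\sum_ip_i\log\frac{\gamma(1-p_i)}{up_i}.\tag{11}$$

*Whether or not that condition holds,*

$$J_u(p)\le u+\alpha\big(1-(u/\gamma)^\kappa\|p\|^{1+\kappa}\big)\le u+\alpha\Big(1-\Big(\frac u{\gamma n}\Big)^\kappa\Big).\tag{12}$$

*Proof.* The odds on cell $i$ are $O_t=p_iL_i(t)/Y_t$, where $Y_t=\sum_{j\ne i}p_jL_j(t)$. Under $\mathbf P_i$, the process $Y$ is a martingale independent of $L_i$, and $Y_t\ge Y_0e^{-t}$. By convexity, $Y_t^{-\kappa}$ is a submartingale. By independence, so is $e^{-\sigma t}O_t^\kappa$.

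Before $T_u$ we have $O_t<1/u$, and one tip multiplies the odds by at most $\gamma$. Stopping at $\min\{T_u,t\}$ and letting $t\to\infty$ gives $\mathbf E_i[e^{-\sigma T_u}]\ge(uO_0/\gamma)^\kappa$. Averaging over $i$ and using $1-e^{-x}\le x$ proves (11).

For (12), use $J_u(p)\le u+\alpha(1-\mathbf E[e^{-\sigma T_u}])$ and $\sum_ip_i^{1+\kappa}\ge n^{-\kappa}$. If $T_u=0$, then (12) is immediate. ∎

**Lemma 4.** *From any prior $p$, every stopping time satisfies $\mathbf E[e^{-\sigma\tau}\|p(\tau)\|]\le\|p\|$.*

*Proof.* The process $Z_t=e^{-\sigma t}\sum_i(p_iL_i(t))^{1+\kappa}$ is a nonnegative $\mathbf P_0$-martingale. By (1) and $e^{-\sigma\tau}\le e^{-\sigma\tau/(1+\kappa)}$, the left side is at most $\mathbf E_0[Z_\tau^{1/(1+\kappa)}]$. Jensen's inequality and optional stopping bound this by $Z_0^{1/(1+\kappa)}=\|p\|$. ∎

*Proof of Proposition 1.* The upper bound follows from (12) and the concavity of $x\mapsto1-e^{-\kappa x}$.

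For the lower bound we may assume $\ell:=\log n>3$. Let $\theta=\kappa/(1+\kappa)$ and $y=n^{-\theta}$, so that $y$ is the norm of the uniform prior. In a state with largest probability $1-U$, two applications of convexity give

$$\|p\|^{1+\kappa}\ge(1-U)^{1+\kappa}+(yU)^{1+\kappa}\ge2^{-\kappa}(1-U+yU)^{1+\kappa}.$$

Lemma 4 at $\tau^*$ therefore gives $s+yf\le2^\theta y$.

Put $\delta=(\log2)/\ell$. By convexity, $2^\theta-1\le\delta(n^\theta-1)$. Hence $s+yf\le y+\delta(1-y)$, which rearranges to $a\ge(1-y)(1-f-\delta)$. Since also $a\ge0$,

$$C\ge f+\alpha(1-y)(1-f-\delta)^+\ge(1-\delta)\min\{1,\alpha(1-y)\}.$$

It remains to show that $1-y\ge(1-2/\ell)(1-n^{-\kappa})$. If $\kappa>1$, this follows from $y\le n^{-1/2}\le2/\ell$. If $\kappa\le1$, put $x=\theta\ell$, so that $\kappa\le2x/\ell$. Using $x^2\le e^x-1$,

$$y-n^{-\kappa}=e^{-x}(1-e^{-\kappa x})\le\frac2\ell x^2e^{-x}\le\frac2\ell(1-y)\le\frac2\ell(1-n^{-\kappa}).$$

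Finally, $(1-\delta)(1-2/\ell)\ge1-3/\ell$. ∎

*Proof of Proposition 2.* For $\alpha\le1$ we have $J(\tau)\ge\alpha(1-\mathbf E[e^{-\sigma\tau}\max_ip_i(\tau)])$. Since $\max_ip_i\le\|p\|$, Lemma 4 gives the lower bound. With $z=\|p\|\le1$, the upper bound follows from (12) and

$$z\big(1-(uz/\gamma)^\kappa\big)\le\kappa z\log\frac\gamma{uz}\le\kappa\big(1+\log(\gamma/u)\big).\qquad∎$$

## C Theorem 2: Threshold Policies

The first assertion follows by using (b) when $\log\gamma\ge3\sqrt\Lambda$ and (a) otherwise.

Note that $\Lambda\ge\log4$, and that blind engagement gives $C^{\rm thr}/C\le e^\Lambda$. Thus (a) is trivial when $\Lambda$ is bounded. Likewise (b) is trivial when $\gamma$ is bounded, because its hypothesis then bounds $\Lambda$. We may therefore assume that $\Lambda$ in (a), and $\gamma$ in (b), exceed a large absolute constant.

### C.1 Part (a)

Set $u=C/\Lambda$.

**Case $C\ge1/\Lambda$.** Here $\log n\ge\Lambda-\log\Lambda\ge\Lambda/2$ and $u\ge\Lambda^{-2}$. If $G\ge1$, Proposition 1 gives $C\ge1-6/\Lambda$, and blind engagement suffices. If $G<1$, it gives

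$$J_u\le\frac C\Lambda+\frac C{1-6/\Lambda}\Big(1+\frac{2\log(\gamma\Lambda^2)}\Lambda\Big),$$

as required.

**Case $C<1/\Lambda\le1/4$.** We first show that the optimal policy must accept an attack probability satisfying

$$a\ge\kappa\Lambda(1-a)/8.\tag{13}$$

For $j\ne i$ we have $\mathbf E_i[(p_i(t)/p_j(t))^x]=e^{t\chi(x)}$, where $\chi(x)=\gamma^x-1+(\gamma^{-x}-1)/\gamma$. For $x\ge0$,

$$(2\psi-\chi)'(x)=(\gamma^x+\gamma^{-1-x})\log\gamma-2(1-1/\gamma)\ge(1+1/\gamma)\log\gamma-2(1-1/\gamma)\ge0.$$

The last step is the inequality $\log\gamma\ge2(\gamma-1)/(\gamma+1)$. Hence $\chi(\kappa/2)\le2\psi(\kappa/2)\le\psi(\kappa)=\sigma$.

The counts have independent increments, so $e^{-\sigma t}(p_i(t)/p_j(t))^{\kappa/2}$ is a $\mathbf P_i$-supermartingale that starts at $1$. Stop it at $\tau^*$ and average over the ordered pairs $(i,j)$. By (1) and $e^x\ge1+x$,

$$1\ge\mathbf E\Big[e^{-\sigma\tau^*}\Big(1+\frac\kappa2Q(p(\tau^*))\Big)\Big],\qquad Q(p)=\frac1{n-1}\sum_{i<j}(p_i-p_j)\log\frac{p_i}{p_j}.$$

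Every term of $Q$ is nonnegative. Label the leader at $\tau^*$ as cell 1. By (2), $U\le C\le1/4$, so $p_1-p_j\ge1/2$ for all $j\ge2$. Keeping only the terms with $i=1$ and applying Jensen's inequality,

$$Q\ge\frac12\log\frac{(n-1)p_1}U\ge\frac12\log\frac{3n}{8C}\ge\frac\Lambda4.$$

Since $\mathbf E[e^{-\sigma\tau^*}]=1-a$, this proves (13).

Now let $T'$ be the first time at or after $\tau^*$ at which $U\le u$. Then $T_u\le T'$. If $U_{\tau^*}>u$, we apply (11) to the state at $\tau^*$. The leader contributes at most $\log(2\gamma\Lambda)$ to the last sum in (11), because $U/u\le\Lambda$ and $p_1\ge1/2$. The other cells contribute at most

$$\sum_{i\ge2}p_i\log\frac\gamma{up_i}\le U\log\frac{\gamma n}u+U\log\frac1U\le2+\log(\gamma\Lambda),$$

where we used $U\le1/\Lambda$ and $\log(\gamma n/u)=\Lambda+\log(\gamma\Lambda)$. The strong Markov property, (13) and $\alpha a\le C$ now give

$$\begin{aligned}J_u&\le u+\alpha\,\mathbf E[1-e^{-\sigma T'}]\le u+\alpha a+\alpha\kappa(1-a)\big(3+2\log(\gamma\Lambda)\big)\\&\le C\Big(1+\frac{25+16\log(\gamma\Lambda)}\Lambda\Big).\qquad∎\end{aligned}$$

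### C.2 Part (b)

We use the notation of Appendix A with $k=\max\{1,\lfloor\Lambda/\log\gamma+1/2\rfloor\}$. Then $\gamma^{k+1/2}\ge n/C$, and $\gamma^{k-1/2}\le n/C$ if $k\ge2$. The hypothesis gives $k\le1+(\log\gamma)/9$, so $k4^k\le8^k/2\le4\gamma^{1/4}$. Consequently,

$$k\eta_k\le4\gamma^{-1/4}C,\qquad\xi_k^2\le\gamma^{-1/2}/C.\tag{14}$$

Suppose (6) fails. If $k=1$, blind engagement is optimal. If $k\ge2$, then $(1-C)/C\le\gamma^{k-1}/(n-1)\le2\xi_k^2$. Thus $C\ge1-2\gamma^{-1/2}$, and blind engagement suffices. From now on we assume (6), so Lemma 2 and (10) apply.

**Step 1: Replacing the test at $\zeta_k$ by a threshold.** The $k$-tip rule tests whether $S\le h$, whereas a threshold on $U_{\zeta_k}$ tests whether $R\le x$ for some $x$. The loss from this substitution is

$$\Delta(x)=\mathbf E\big[e^{-\sigma\zeta_k}\big(A^+-A\,\mathbf 1\{R\le x\}\big);\,U_{\zeta_k}\le C\big].$$

We consider two choices of $x\ge h$.

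First take $x=h$. We have $0\le R-S\le d_0R$. If $R\le h$, then $A\ge0$ and nothing is lost. If $R>h$, then $A\le(R-S)/(\gamma^k+R)\le d_0U_{\zeta_k}$. Hence $\Delta(h)\le2C^2$.

For the second choice, note that the laws of $X_t$ have a monotone likelihood ratio, so $X_t$ increases stochastically with $t$. The function $g$ is nondecreasing. So is $j\mapsto\gamma^jd_j$ on $\{0,\ldots,k\}$, because $\gamma\ge2$ and $d_j\le2d_{j+1}$. Therefore $\bar S(t)$ and $\bar R(t)-\bar S(t)$ are nondecreasing. Define

$$t^*=\sup\{t>0:\bar S(t)\le h\},\qquad x=h+\bar R(t^*)-\bar S(t^*).$$

Here $t^*=0$ if the set is empty, and the values at $0$ and $\infty$ are the corresponding finite limits.

For $t<t^*$ we have $\bar R(t)-x\le\bar S(t)-h\le0$. For $t>t^*$ both inequalities are reversed. Thus $\bar S-h$ almost surely lies between $0$ and $\bar R-x$. If $R\le x$ and $S>h$, it follows that

$$S-h\le|S-\bar S|+(\bar R-x)^+\le|S-\bar S|+|R-\bar R|.$$

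If $R>x$ and $S<h$, the same bound holds for $h-S$ by the symmetric argument. These are the only cases with a positive loss, so (8) and (10) give $\Delta(x)\le2\xi_k$.

Take the better of the two choices. By (14),

$$\Delta(x)\le2\min\{\xi_k,C^2\}\le2\,\xi_k^{2/5}C^{6/5}\le2\gamma^{-1/10}C.$$

Set $u=\min\{C,\,x/(\gamma^k+x)\}$ and $B=\{U_{\zeta_k}\le u\}$. Then $B=\{R\le x,\ U_{\zeta_k}\le C\}$. Combining (5) and (7),

$$J(\tau_B)\le C+\Delta(x)+3\eta_k\le C+O(\gamma^{-1/10})\,C.\tag{15}$$

**Step 2: The threshold is not too small.** Since $x\ge\gamma^kd_k$ and $d_k\le d_1\le C<1$, we have $u\ge d_k/2$. By (5) with the empty event, and (14),

$$C\le d_0+\eta_k\le(k+1)d_k+C/2.$$

Hence $u\ge C/(4k+4)$. It follows that $m:=\log(\gamma n/u)/\log\gamma$ satisfies

$$1\le m\le1+\frac{\Lambda+\log(4k+4)}{\log\gamma}=O(k).$$

**Step 3: Using the same threshold at all times.** By (6) and $u\le C$, we have $T_u\ge\zeta_k$, with equality on $B$. Off $B$ we have $T_u\ge\zeta_{k+1}$, because $U_t$ is nondecreasing on $[\zeta_k,\zeta_{k+1})$. So $T_u=\tau_B$ unless $U_{\zeta_{k+1}}>u$. By Lemma 1 and Markov's inequality, that event has probability at most $\eta_k/u$. Applying (12) from the state at $\zeta_{k+1}$,

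$$J_u\le J(\tau_B)+\frac{\eta_k}u\big[u+\alpha(1-\gamma^{-\kappa m})\big].$$

For $\gamma\ge e^2$ we have $\sigma=\psi(\kappa)\ge\kappa\psi'(0)\ge\kappa$. Therefore

$$\gamma^\kappa=1+\sigma+\kappa(1-1/\gamma)\le1+2\sigma\le b^{-2}.$$

By Bernoulli's inequality,

$$\alpha(1-\gamma^{-\kappa m})\le\alpha(1-b^{2m})\le2md_k\le4mu.$$

Thus $J_u\le J(\tau_B)+O(k\eta_k)$. Together with (14) and (15), this proves (b). ∎

## D Corollaries 1–3

*Proof of Corollary 1.* In the first case, $k\le1+(\log\gamma)/9$ and $\gamma^{k+1/2}\ge n$. Also $\gamma^{k-1/2}\le n$ if $k\ge2$. Hence $\eta_k\le4^k\gamma^{-1/2}\le4\gamma^{-1/4}$ and $\xi_k\le\gamma^{-1/4}$. Since $\gamma^{-1/4}=O(1/\sqrt{\log n})$, Theorem 1 gives the claim.

In the second case, Proposition 1 gives $C\ge F-3/\log n$. It also shows that the policy costs at most $F+(1+\log\gamma+\log\log n)/\log n$. The claim follows from $\log\gamma<3\sqrt{\log n}$. ∎

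*Proof of Corollary 2.* For $k=1$ we have $\Pi(t)=e^{-t/\gamma}$, $(n-1)/\gamma=(1-q)/q$ and $d_0=c_3$. Using $(\rho+q)d_0-qd_1=\rho\alpha$, equation (3) becomes

$$\Phi_1=d_0-\frac{[qd_1-(1-q)(1-d_0)]^+}{1+\rho}=\min\{c_2,c_3\}.$$

Up to relabeling, the state after one tip is deterministic. The 1-tip rule therefore either always acts on the first tip or always waits for a repeat, so $H\le\hat J_1$. Since $\eta_1=4\nu$, $\xi_1=0$ and $H\le1$, Theorem 1 gives the first assertion and the upper bound in the second.

For the lower bound take $\alpha=1$. Each option of the heuristic either never engages or engages a leader with at most two tips. In the latter case $U\ge(n-1)/(\gamma^2+n-1)=\nu/(1+\nu)$. Hence $H\ge\nu/(1+\nu)$ for every $\rho$. As $\rho\to0$, both $\kappa$ and $G$ tend to zero. Proposition 1 then gives $\limsup C\le u$ for every $u\in(0,1)$, so $C\to0$. ∎

*Proof of Corollary 3.* The hypotheses imply $\gamma\to\infty$, $\eta_k\to0$ and $\xi_k\to0$. For fixed $t$, we have $1-\Pi(t)\sim(t/\gamma)^k/k!$, so $\Pi(t)^{n-1}\to e^{-t^k/(c\,k!)}$. Since $e^{-t/\gamma}\le\Pi(t)\le1$, the integrand in (3) is eventually bounded by a fixed polynomial times $e^{-t}$. Theorem 1 and dominated convergence give the limit. For $c=\infty$ the integral equals $b^kd_k$, and $d_0-b^kd_k=\alpha(1-b^k)$. ∎
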